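# Minimax noise correction for spatial functional principal component analysis of Gaussian images

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gram matrix; Heteroscedasticity; Minimax lower bound; Principal component analysis; Variance estimation

**MSC subject classifications:** 62H25, 62C20

## Abstract

This paper determines how accurately noise can be removed from the diagonal of the Gram matrix in spatial functional principal component analysis. We observe $I$ independent, identically distributed Gaussian images on $n$ grid points, where $I$ lies between two powers of $n$ with exponents in $(0,1)$. The errors are independent and Gaussian. Their variances are bounded above and below, but otherwise vary freely over subjects and locations. The signal has arbitrary rank and eigenvalues at most $j^{-a}$, with $a\ge1$, and it biases a local variance estimator by at most $\tau$. With $\kappa=\max\{\min(I^{-a},\tau/I),(In)^{-1/2}\}$, the minimax error for one subject's noise level is of order
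$$n^{-1/2}+\min\{\tau,(\kappa/\log^2I)^{1-1/a}\}.$$
The upper and lower bounds match, including the logarithm. When the variances are constant in space, the difference between two noise levels has minimax error of order $I^{1/2}\kappa$. These rates show when pooling subjects improves on local variance estimation, and by how much.

## 1. Introduction

Imaging studies often record far more voxels than images, and functional principal component analysis (FPCA) is a standard way to summarize such data. Its minimax theory has developed quickly; see [3,4,16] for eigenfunctions and eigenvalues of discretely observed curves. In this paper, we consider a step that precedes the eigendecomposition, namely the separation of signal variance from noise variance.

Our motivation is the spatial FPCA of Li, Huang and Härdle [10]. They obtain the loadings of $I$ images from an $I\times I$ Gram matrix. Measurement errors inflate its diagonal, by a different amount for each subject. They estimate this amount from sample variances over small cubes of the same image, and subtract it. Any signal that varies inside a cube is then counted as noise. The other $I-1$ images carry information about that signal, so one may ask how far the correction can be improved.

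For a single image, an unknown signal of smoothness $\alpha$ in dimension $d$ causes an unavoidable error of order $n^{-2\alpha/d}$ in variance estimation [5,14]. For many images, spectral methods are available. Passemier et al. [12] estimate a common noise variance in the presence of finitely many spikes. Zhang et al. [18] impute the Gram diagonal in order to recover a principal subspace, assuming low rank or approximately low rank with a gap. The main difficulty with functional data is that the Karhunen–Loève expansion need not terminate. Many components may be too weak to detect individually and still carry appreciable variance together.

Our contributions concern Gaussian images whose number grows as a power of $n$ below one. First, we prove a lower bound for every estimator of the noise levels, in terms of spatial roughness and eigenvalue decay. Second, we attain it without a rank or eigengap assumption, for arbitrary error variances in a fixed positive interval. The estimator recovers part of the variance carried by the weak components, and gains an exact power of $\log I$ by doing so. Third, we find the optimal rate for differences between noise levels, when the variances are constant in space or $I$ is not too large. For these differences, pooling reduces the single-image term $n^{-2\alpha/d}$ by a factor $I^{1/2}$, even without an assumption on eigenvalue decay.

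Several ingredients are borrowed. Using off-diagonal blocks to avoid a contaminated diagonal goes back at least to [7,17]. The cycle estimators of spectral moments come from [8,11]. The error bound of Kong and Valiant [8] grows superexponentially with the order of the moment, so we prove an exponential bound suited to our model. Polynomial approximation and moment matching follow [9] and, most closely, the work of Wu and Yang [15] on unseen species; see [2] for recent related results on quantum spectra. Second moment calculations for a single spike are standard [13].

Section 2 presents the estimators and the theorems. Section 3 applies them to spatial FPCA, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Model and algorithm

On a regular grid of $n$ points in $[0,1]^d$, we observe
$$Y_{i,s}=X_i(s)+\varepsilon_{i,s},\qquad \operatorname{var}(\varepsilon_{i,s})=\sigma_i^2(s),\qquad i\in\{1,\dots,I\}.$$
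Let $\mathbf X_i$ and $\mathbf Y_i$ be the vectorized images. Define $V_x=(\langle\mathbf X_i,\mathbf X_{i'}\rangle/n)_{i,i'}$, and define $V_y$ likewise. Then $\mathrm E(V_y-V_x)$ is diagonal, with entries
$$v_i=n^{-1}\sum_s\sigma_i^2(s).$$
We estimate the $v_i$, their average $\bar v$, and their differences.

To describe local variance estimation, partition the grid into blocks $\mathcal B$ of a fixed size $b\ge1$, and fix signs $\epsilon_s\in\{-1,1\}$. Put $p=n/b$ and
$$\Delta f=\Big(n^{-1/2}\sum_{s\in\mathcal B}\epsilon_sf(s)\Big)_{\mathcal B}\in\mathbb R^p,\qquad y_i=\Delta\mathbf Y_i .$$
The *local estimator* of $v_i$ is $\|y_i\|^2$, and its bias is $\mathrm E\|\Delta X_i\|^2$. For adjacent pairs with signs $(1,-1)$, it is the estimator of [10] with cells of two points. Its bias is then $O(n^{-2\alpha/d})$ for fields that are $\alpha$-Hölder in mean square, $\alpha\le1$. Four consecutive points with signs $(1,-1,-1,1)$ also remove linear trends.

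Let $\tau\in(0,1]$ bound this bias, and let $a\ge1$ be the exponent of eigenvalue decay; see (C2)–(C3) below. Define
$$\kappa_0=\min(I^{-a},\tau/I),\quad \kappa=\max\{\kappa_0,(In)^{-1/2}\},\quad \rho=\min\{\tau,(\kappa/\log^2I)^{1-1/a}\}.\tag{1}$$

Split the subjects into four groups of size $J=I/4$. Divisibility is assumed only to simplify notation, and the sizes may differ by one. Let $Y_{(g)}$ be the $J\times p$ matrix whose rows are the $y_i^\top$ in group $g$. The constants $C_1,C_2,C_3$ below are chosen in Lemma 1. The superscript $+$ on a matrix denotes its pseudoinverse.

**Algorithm 1.**

*Step 1:* In $G=Y_{(2)}Y_{(1)}^\top$, set all singular values not exceeding $C_1I\kappa$ to zero. Let $M$ be the pseudoinverse of the result, and put $K=Y_{(1)}^\top MY_{(2)}$.

*Step 2:* For $i,i'$ in group 4, estimate $v_i-v_{i'}$ by
$$\widehat\delta_{ii'}=\frac{y_i^\top(\mathrm{Id}-K)y_i-y_{i'}^\top(\mathrm{Id}-K)y_{i'}}{1-\operatorname{tr}(K)/p},$$
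truncated to $[-1,1]$.

*Step 3:* Let the columns of $R$ be an orthonormal basis of the range of $K+K^\top$. Compute
$$S=J^{-1}R^\top Y_{(3)}^\top Y_{(3)}R,\qquad A=\mathrm{Id}-(K+K^\top)/2-C_2\kappa RS^+R^\top .$$

*Step 4:* Let $U_m$ be the average of $\prod_{l=1}^m y_{i_l}^\top Ay_{i_{l+1}}$ over all ordered $m$-tuples of distinct subjects in group 4, where $i_{m+1}=i_1$. Estimate the average noise level of this group by $\sum_m\pi_mU_m$, truncated to $[1,2]$, with $\pi_m$ given by (2).

Averaging over four rotations of the groups gives an estimator $\widehat v$ of $\bar v$. We then put $\widehat v_1=\widehat v+I^{-1}\sum_{i\ne1}\widehat\delta_{1i}$, using for each $i$ a split that places $1$ and $i$ in group 4.

**Remark 1.** Step 1 reduces the strong components to size $O(\kappa)$. It may also create small negative eigenvalues. These would place zero inside the spectrum, where polynomials of degree $q$ have resolution $1/q$, rather than at an edge, where they have resolution $1/q^2$. Step 3 deliberately subtracts more, so that all negative eigenvalues stay away from zero.

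### 2.2. Implementation

We now specify the coefficients in Step 4. With $\theta_0$ as in (C1), let
$$\ell=1+\lceil3/\theta_0\rceil,\qquad q=\lfloor\log I/(9a\ell)\rfloor,\qquad \beta=C_3\kappa\ge\kappa,\qquad \eta=\kappa/q^2 .$$
Let $F$ be the Fejér polynomial of degree $q-1$, defined by $F(\sin^2t)=\sin^2(qt)/(q^2\sin^2t)$. Put
$$u(x)=\frac{x(2x+\kappa)}{3\beta^2},\qquad P(x)=x\big[1-\{1-F(u(x))\}^\ell\big]=\sum_{m=1}^{2\ell q}\pi_mx^m.\tag{2}$$
This polynomial nearly preserves the tiny eigenvalues due to noise, and assigns a value $O(\eta)$ to the others.

**Proposition 1.** *On $[-\beta,-\kappa]\cup[0,\beta]$ we have $|P|\le C\eta$. On $[0,\beta]$,*
$$|P(x)-\min(x,\eta)|\le C\eta\min(1,x/\eta)^\ell .$$
*Here $C$ depends only on $\ell$ and $C_3$. Moreover, $\sum_m|\pi_m|(4\beta)^m\le8\beta I^{1/(2a)}$.*

### 2.3. Asymptotics

We impose the following conditions.

**(C1)** The $X_i$ are independent, identically distributed, centered Gaussian fields. The errors are centered Gaussian, and independent of each other and of the fields, with $1\le\sigma_i^2(s)\le2$. For a fixed $\theta_0\in(0,1/2)$, we have $n^{\theta_0}\le I\le n^{1-\theta_0}$.

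**(C2)** The ordered eigenvalues of $\Sigma=\operatorname{cov}(\mathbf X_i)/n$ satisfy $\gamma_j\le j^{-a}$, where $a\ge1$ is fixed.

**(C3)** $\mathrm E\|\Delta X_i\|^2\le\tau$, where $\tau\in(0,1]$ may depend on $n$.

For a parameter $\psi$, let $\mathcal R(\psi)=\inf_{\widehat\psi}\sup\mathrm E|\widehat\psi-\psi|$. The infimum is over all estimators based on the full data, and the supremum is over all models satisfying (C1)–(C3). Let $\mathcal R_0$ be the same risk over the subclass in which no $\sigma_i^2(s)$ depends on $s$. The theorems hold for all large $n$, with constants depending only on $a$, $b$ and $\theta_0$.

**Theorem 1.** *Under (C1)–(C3), with $\rho$ as in (1),*
$$\mathcal R(\bar v)\asymp(In)^{-1/2}+\rho,\qquad \mathcal R(v_1)\asymp n^{-1/2}+\rho .$$
*The rates are attained by the local estimators and their average when $\rho=\tau$, and by Algorithm 1 otherwise. The lower bound of order $\rho$ holds even if all error variances are known to be equal.*

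**Theorem 2.** *Under (C1)–(C3),*
$$\mathcal R_0(v_1-v_2)\asymp I^{1/2}\kappa\asymp n^{-1/2}+\min(I^{1/2-a},\tau I^{-1/2}).$$
*If $I\le\max(n^{1/2},n^{a-1},\tau^{-2})$, then $\mathcal R(v_1-v_2)$ has the same order. In both cases Step 2 attains the rate.*

**Remark 2.** The level $\kappa$ plays the role of the detection threshold in spiked models [1]. When $a>1$ and $\tau$ is of order one, the eigenvalues below $\kappa$ can sum to order $\kappa^{1-1/a}$. Counting them as noise would give a bias of that order. Theorem 1 shows that this term can be reduced by the factor $(\log I)^{2-2/a}$, and no further.

**Remark 3.** Every positive semidefinite $\Sigma$ arises from a field with finitely many infinitely differentiable factors: interpolate the grid values with disjoint smooth bumps. Smoothness of each factor therefore does not remove the lower bounds, although the rank and the derivative bounds of these fields depend on $n$. The upper bounds use (C2) only through the eigenvalues of $\operatorname{cov}(\Delta X_i)$. For $a=1$ they follow from (C1) and (C3) alone.

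**Remark 4.** For even $I$, an unknown common mean does not change the rates. Apply the estimators to disjoint differences $(\mathbf Y_i-\mathbf Y_{i'})/\sqrt2$, whose noise levels are $v_{ii'}=(v_i+v_{i'})/2$. These average to $\bar v$. Different pairings give $v_1=v_{12}+v_{13}-v_{23}$ and $v_1-v_2=(v_{13}-v_{24})+(v_{14}-v_{23})$.

## 3. Applications

### 3.1. When local variances can be improved

The worst-case error of $\|y_1\|^2$ is of order $n^{-1/2}+\tau$, since a rank-one signal can produce the full bias $\tau$. By Theorem 1, it is rate optimal for $v_1$ exactly when
$$\tau\lesssim n^{-1/2}+(\kappa/\log^2I)^{1-1/a}.$$
The theorems also identify when rough images allow the root-$n$ rate.

**Corollary 1.** *Assume (C1)–(C3), with $I\asymp n^\theta$ and $\tau=n^{-2\alpha/d}$, where $0\le\alpha<d/4$. Then*

1. *$\mathcal R(v_1)\asymp n^{-1/2}$ if and only if $\theta(a-1)\ge1$;*
2. *$\mathcal R_0(v_1-v_2)\asymp n^{-1/2}$ if and only if $\theta\ge\min\{1-4\alpha/d,\,1/(2a-1)\}$.*

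Both statements follow by comparing exponents. As an illustration, take $d=3$ and $\alpha=1/2$, the roughness of a field with exponential covariance. The local estimator has worst-case error of order $n^{-1/3}$. The dimensions in [10], $n=91\times109\times91$ and $I=1377$, correspond to $\theta\approx0.53$. At this exponent, differences are estimable at the root-$n$ rate for every $a\ge1$. The levels themselves require $a\ge1+1/\theta\approx2.9$.

### 3.2. Loadings and total variance

A common error in all $v_i$ shifts the corrected Gram matrix by a multiple of the identity. Its eigenvectors, which give the directions of the loadings, therefore depend on the correction only through the differences in Theorem 2.

The common level matters for the proportion of variance explained. If $a>1$, then $\operatorname{tr}\Sigma$ is bounded, and $I^{-1}\operatorname{tr}(V_y-V_x)$ has mean $\bar v$ and variance $O\{(In)^{-1}\}$. Hence the total signal variance $I^{-1}\operatorname{tr}V_x$ can be estimated with error $O\{(In)^{-1/2}+\rho\}$. This rate is optimal whenever $\rho(In)^{1/2}\to\infty$.

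The gain in Theorem 2 needs more than uncorrelated loadings. Take $a=1$, and on the grid let $X_i(s)=\xi_i^{1/2}\zeta_{i,s}$. Here all variables are independent, the $\zeta_{i,s}$ are standard normal, and the $\xi_i$ are uniform on $[0,\tau]$. Conditions (C2)–(C3) hold. With spatially constant error variances, the law of the first image depends on $v_1$ only through the law of $v_1+\xi_1$. The choices $v_1=1$ and $v_1=1+\tau/2$ thus give total variation distance at most $1/2$, and an error of order $\tau$ for $v_1-v_2$ is unavoidable.

## 4. Conclusions

Under (C1)–(C3), we have found the minimax rate for the diagonal correction in spatial FPCA. We have also found the rate for differences between its entries, under the additional conditions of Theorem 2. Step 2 can be computed for a given split in $O(I^2n)$ operations, as can the Gram matrix. Step 4 serves to establish the rate: its direct evaluation takes quasi-polynomial time, and its logarithmic gain is asymptotic. The tuning uses $a$, $\tau$ and $\theta_0$. Adaptation to these quantities, and the regime $I\asymp n$, are left open.

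## Appendix A. Detailed proofs

Throughout, $n$ is large, and $c,C$ are positive constants depending only on $a,b,\theta_0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. "With high probability" means with probability at least $1-Ce^{-cI}$. Since the estimators in Algorithm 1 are bounded and $I\ge n^{\theta_0}$, the exceptional events do not affect the rates. From (1),
$$\kappa\le1/I,\quad n\kappa\ge n^{\theta_0/2},\quad 1/n\le I\kappa^2,\quad k_*:=\min(\kappa^{-1/a},\tau/\kappa)\le I.\tag{A.1}$$

**Proof of Proposition 1.** On the stated set, $c|x|/\kappa\le u(x)\le\min(1,|x|/\kappa)$. On $[0,1]$ we have $0\le F(u)\le\min\{1,1/(q^2u)\}$. As $F(0)=1$, Markov's inequality for polynomials gives $1-F(u)\le2q^2u$. Hence
$$|P(x)|\le\ell|x|F(u(x))\le C\eta,\qquad |P(x)-x|\le|x|(2|x|/\eta)^\ell ,$$
which proves the first two claims.

In terms of the Chebyshev polynomial $T_q$, we have $F(u)=\{1-T_q(1-2u)\}/(2q^2u)$. The absolute coefficients of $F$ thus sum to at most $T_q(3)\le6^q$. Those of $u(4\beta x)$ sum to at most 12. Those of $P(4\beta x)$ therefore sum to at most $8\beta\,73^{\ell q}\le8\beta I^{1/(2a)}$. □

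### A.1. Removing the strong components

Let $\Gamma=\operatorname{cov}(\Delta X_i)$. The rows of $p^{1/2}\Delta$ are orthonormal, so the eigenvalues of $\Gamma$ satisfy $\lambda_j\le bj^{-a}$. Also $\sum_j\lambda_j\le\tau$. We have $y_i\sim\mathcal N(0,\Omega_i)$, where
$$\Omega_i=\Gamma+D_i,\qquad \mathrm{Id}/p\preceq D_i\preceq2\,\mathrm{Id}/p,\qquad \operatorname{tr}D_i=v_i .$$
Put $\Omega=\Gamma+\mathrm{Id}/p$, so that $\Omega\preceq\Omega_i\preceq2\Omega$. Let $\bar\Omega$ and $\bar D$ be the averages over group 4.

We use two standard facts about a matrix $Z$ with $J$ independent centered Gaussian rows, whose covariances lie between $\mathrm{Id}$ and $2\,\mathrm{Id}$.

**(G1)** For a fixed matrix $\Phi$, we have $\|Z\Phi\|\le C(\|\Phi\|_F+J^{1/2}\|\Phi\|)$ with high probability.

**(G2)** There is an absolute constant $c_*\in(0,1)$ such that, if $Z$ has at most $c_*J$ columns, its singular values lie in $[J^{1/2}/2,2J^{1/2}]$ with high probability.

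For (G1), add an independent Gaussian matrix to make every row covariance $2\,\mathrm{Id}$. Jensen's inequality and [6, Proposition 10.1] give $\mathrm E\|Z\Phi\|\le\sqrt2(\|\Phi\|_F+J^{1/2}\|\Phi\|)$, and Gaussian concentration applies. For (G2), Bernstein's inequality on a $1/4$-net of the sphere gives $\|Z^\top Z-\mathrm EZ^\top Z\|\le J/2$.

Let $k=\#\{j:\lambda_j>C_0\kappa\}$, with the constant $C_0\ge1$ so large that $2k\le c_*k_*/4\le c_*J$. In an eigenbasis of $\Gamma$, write $\Omega=\operatorname{diag}(\Lambda,T)$, where $\Lambda$ is $k\times k$. Since $\sum_j\min(\lambda_j,C_0\kappa)^2\le Ck_*\kappa^2$, (A.1) gives
$$\Lambda\succeq\kappa\,\mathrm{Id},\qquad \|T\|\le C\kappa,\qquad \|T\|_F^2\le CI\kappa^2.\tag{A.2}$$

**Lemma 1.** *For suitable constants $C_1,C_2,C_3$, the following hold with high probability over groups 1–3.*

1. *The matrix $B^0=\Omega^{1/2}(\mathrm{Id}-K)\Omega^{1/2}$ satisfies $\|B^0\|\le C\kappa$ and $\|B^0\|_F^2\le CI\kappa^2$.*
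2. *For all $i$, $|\operatorname{tr}(KD_i)|\le Ck/p$. Also $0\le\operatorname{tr}K\le k$.*
3. *The matrices $B_{ij}=\Omega_i^{1/2}A\Omega_j^{1/2}$ satisfy $\|B_{ij}\|\le\beta$ and $\|B_{ij}\|_F^2\le J\beta^2$.*
4. *The matrix $B=\bar\Omega^{1/2}A\bar\Omega^{1/2}$ has spectrum in $[-\beta,-\kappa]\cup[0,\beta]$, and $\operatorname{rank}(B-\bar\Omega)\le2k$.*

**Proof.** Write $Y_{(g)}=(H_g,N_g)\Omega^{1/2}$, where $H_g$ has $k$ columns. Then
$$G=L+Q,\qquad L=H_2\Lambda H_1^\top,\qquad Q=N_2TN_1^\top .$$
By (G1), (G2) and (A.2), $H_g$ has full column rank, $\|H_g^+\|\le2J^{-1/2}$, and $\|N_gT\|\le CI^{1/2}\kappa$. Applying (G1) conditionally on $N_1$ gives $\|Q\|\le t:=C_1I\kappa$, for $C_1$ large.

Weyl's inequality yields $\operatorname{rank}M\le k$, and $\operatorname{tr}K=\operatorname{tr}(MG)=\operatorname{rank}M$. By construction, $\|M\|\le1/t$ and $\|G-GMG\|\le t$, while $MG$ and $GM$ are orthogonal projections. Substituting $L=G-Q$ gives
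$$\|LM\|\le2,\qquad \|ML\|\le2,\qquad \|L-LML\|\le5t .$$
In block form,
$$B^0=\begin{pmatrix}H_2^+(L-LML)(H_1^+)^\top&-H_2^+LMN_2T\\-TN_1^\top ML(H_1^+)^\top&T-TN_1^\top MN_2T\end{pmatrix}.$$
Each block has norm $O(\kappa)$. Since $B^0-\operatorname{diag}(0,T)$ has rank at most $2k$, part 1 follows.

For part 2, partition $K$ and $D=D_i$ in the same way. The block $K_{11}=\mathrm{Id}-\Lambda^{-1/2}B^0_{11}\Lambda^{-1/2}$ has bounded norm, so $|\operatorname{tr}(K_{11}D_{11})|\le Ck/p$. Next,
$$K_{12}D_{21}=(\Lambda^{-1/2}H_2^+LM)(N_2T^{1/2}D_{21}).$$
The first factor has norm at most $C(I\kappa)^{-1/2}$. By (G1), the second has norm at most $C(I\kappa)^{1/2}/p$. The trace of this $k\times k$ matrix is therefore $O(k/p)$, and the same argument applies to $\operatorname{tr}(K_{21}D_{12})$. Finally,
$$\operatorname{tr}(K_{22}D_{22})=\operatorname{tr}(MN_2T'N_1^\top),\qquad 0\preceq T'=T^{1/2}D_{22}T^{1/2}\preceq2T/p .$$
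As for $Q$, we have $\|N_2T'N_1^\top\|\le CI\kappa/p$, so this trace is also $O(k/p)$. A union bound over $i$ proves part 2.

The matrix $R$ has at most $2k$ columns. Conditionally on groups 1 and 2, (G2) gives $R^\top\Omega R/4\preceq S\preceq4R^\top\Omega R$. Thus the nonzero eigenvalues of $\bar\Omega^{1/2}RS^{-1}R^\top\bar\Omega^{1/2}$ lie in $[1/4,8]$. Let $\mathcal V$ be the range of $\bar\Omega^{1/2}R$. For a unit vector $x\in\mathcal V$ and $C_2$ large,
$$x^\top Bx\le2\|B^0\|-C_2\kappa/4\le-\kappa .$$
For $x\perp\mathcal V$ we have $Bx=\bar\Omega x$, and so $x^\top Bx\ge0$. By the Courant–Fischer theorem, $\dim\mathcal V$ eigenvalues of $B$ are at most $-\kappa$, and the others are nonnegative. Also $\operatorname{rank}(B-\bar\Omega)\le\dim\mathcal V\le2k$.

Lastly, $\Omega^{1/2}A\Omega^{1/2}$ has norm $O(\kappa)$, and differs from $\operatorname{diag}(0,T)$ by a matrix of rank at most $3k$. Since $\Omega_i\preceq2\Omega$, a large $C_3$ completes parts 3 and 4. □

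**Lemma 2.** *We have $\mathrm E|\widehat\delta_{ii'}-(v_i-v_{i'})|\le C(I^{1/2}\kappa+k_*/n)$. The last term can be omitted if the variances are constant in space.*

**Proof.** Condition on groups 1–3, on the event of Lemma 1. Then $y_i^\top(\mathrm{Id}-K)y_i$ has variance at most $8\|B^0\|_F^2\le CI\kappa^2$, and mean
$$\operatorname{tr}\{(\mathrm{Id}-K)\Gamma\}+v_i-\operatorname{tr}(KD_i).$$
The first term cancels in the difference. By part 2, the remaining bias of the untruncated estimator is $O(k/p)$. If $D_i=v_i\,\mathrm{Id}/p$, the denominator in Step 2 removes the bias exactly. □

### A.2. Cycle statistics

**Lemma 3.** *Condition on groups 1–3, on the event of Lemma 1. For $1\le m\le J/4$,*
$$\mathrm E|U_m-\operatorname{tr}B^m|\le2(4\beta)^m .$$

**Proof.** Write $y_i=\Omega_i^{1/2}\zeta_i$ and $\Xi_i=\zeta_i\zeta_i^\top-\mathrm{Id}$. The summand of $U_m$ indexed by $\mathbf i=(i_1,\dots,i_m)$ is
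$$\operatorname{tr}\prod_{l=1}^m(\mathrm{Id}+\Xi_{i_l})B_{i_li_{l+1}}.\tag{A.3}$$
By part 3, a product of $h\ge2$ matrices $B_{ij}$ has absolute trace at most $J\beta^h$.

The mean of $U_m$ is the average of $\operatorname{tr}\prod_lB_{i_li_{l+1}}$ over tuples of distinct indices. The average over all tuples is $\operatorname{tr}B^m$. These coincide for $m=1$. For $m\ge2$, a fraction at most $m^2/(2J)$ of the tuples contain a repetition, so $|\mathrm EU_m-\operatorname{tr}B^m|\le m^2\beta^m$.

Expanding (A.3) gives $U_m-\mathrm EU_m=\sum_{\mathcal P}U_{\mathcal P}$, where $\mathcal P$ is the nonempty set of positions at which $\Xi$ is chosen. Fix $\mathcal P$ with $r$ elements. In $\mathrm EU_{\mathcal P}^2$, a pair $(\mathbf i,\mathbf i')$ contributes only if the indices of $\mathbf i'$ on $\mathcal P$ are a permutation of those of $\mathbf i$. Given $\mathbf i$ and the permutation, this holds for a fraction $1/\{J(J-1)\cdots(J-r+1)\}$ of the tuples $\mathbf i'$.

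For such a pair, each $\Xi_i$ present occurs once in each trace, and its entries satisfy $\mathrm E\,\Xi_{ab}\Xi_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. The expectation is thus a sum of $2^r$ terms. Each trace has $2r$ matrix indices belonging to its $\Xi$s, which we call slots. The products of $B$s between successive $\Xi$s define a perfect matching of these slots; call it $\mathfrak m$ for the first trace. A permutation together with one of the $2^r$ terms identifies the slots of the second trace with those of the first. It thereby produces a second matching $\mathfrak m'$ of the same slots.

The term equals a product of traces, one for each cycle of $\mathfrak m\cup\mathfrak m'$. Each trace contains at least two $B$s, and there are $2m$ of them in total. Its absolute value is therefore at most $\beta^{2m}J^{\mathrm{cyc}(\mathfrak m\cup\mathfrak m')}$.

A given $\mathfrak m'$ arises from at most $2r$ identifications. Indeed, once the image of one slot is chosen, the others are determined by going around the second trace. Also, by Wick's formula,
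$$\sum_{\mathfrak m'}J^{\mathrm{cyc}(\mathfrak m\cup\mathfrak m')}=\mathrm E(\chi_J^2)^r=J(J+2)\cdots(J+2r-2).$$
Consequently,
$$\mathrm EU_{\mathcal P}^2\le2r\beta^{2m}\prod_{l=0}^{r-1}\frac{J+2l}{J-l}\le2r\,2^r\beta^{2m}\le4^m\beta^{2m}.$$
Summing the square roots over the fewer than $2^m$ sets $\mathcal P$ proves the lemma. □

### A.3. Two lemmas for the lower bound

In this subsection, $q$ is a positive integer unrelated to the choice in Section 2.2.

**Lemma 4.** *Let $N\ge576I$, $q\le I$ and $\Theta=(N/I)^{1/2}/24$. For independent standard normal $z_j\in\mathbb R^I$, put*
$$W_t=(1+t)z_1z_1^\top+\sum_{j=2}^Nz_jz_j^\top .$$
*For every measurable $f$ with values in $[0,1]$, the function $t\mapsto\mathrm Ef(W_t)$ is within $3\cdot2^{-q}+6^qe^{-I/8}$ of a polynomial of degree at most $q$, uniformly on $(-1,\Theta]$.*

**Proof.** Let $u$ be uniform on the unit sphere of $\mathbb R^N$. Then $W_t$ has the law of $YY^\top$, where, given $u$, the $I$ rows of $Y$ are independent $\mathcal N(0,\mathrm{Id}+tuu^\top)$. We take likelihood ratios of $Y$ with respect to $t=0$.

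Suppose a family of likelihood ratios satisfies $\langle L_t,L_{t'}\rangle=\sum_mc_m(tt')^m$, with $c_m\ge0$. The map $L_t\mapsto(c_m^{1/2}t^m)_m$ extends to a linear isometry into $\ell^2$. Thus $\langle L_t,f\rangle=\sum_mf_mc_m^{1/2}t^m$, with $\sum_mf_m^2\le1$. Truncating at degree $q$ gives an error of at most $(\sum_{m>q}c_mt^{2m})^{1/2}$. We apply this observation twice. Primes denote independent copies, and $(x)_m$ is the rising factorial.

For $|t|,|t'|<1$, Gaussian integration gives $\langle L_t,L_{t'}\rangle=\mathrm E(1-tt'\langle u,u'\rangle^2)^{-I/2}$. Hence
$$c_m=\frac{(I/2)_m(1/2)_m}{m!\,(N/2)_m}\le\frac{(I/2)_m}{(N/2)_m}.$$
The identity $\sum_{l\ge0}(x)_l/(y)_l=(y-1)/(y-x-1)$, valid for $y>x+1$, shows that $\sum_{m>q}c_m\le2(3I/N)^{q+1}\le144^{-q}$. We obtain a polynomial $P_1$ with error at most $12^{-q}$ on $(-1,1)$.

For $t\ge0$, write $Y=Z+t^{1/2}zu^\top$, with $Z$ and $z$ standard Gaussian. Conditioning on $\|z\|^2\le2I$ changes $\mathrm Ef$ by at most $e^{-I/8}$. For the conditioned family,
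$$\langle L_t,L_{t'}\rangle=\mathrm E\exp\{(tt')^{1/2}\langle z,z'\rangle\langle u,u'\rangle\}.$$
The odd terms vanish. Moreover, $\mathrm E\langle z,z'\rangle^{2m}\le(2I)^m(2m-1)!!$ and $\mathrm E\langle u,u'\rangle^{2m}\le N^{-m}(2m-1)!!$. Thus $c_m\le(2I/N)^m$, and $c_m\Theta^{2m}\le288^{-m}$. We obtain a polynomial $P_2$ with error at most $12^{-q}+e^{-I/8}$ on $[0,\Theta]$.

Since $\Theta\ge1$, we have $|P_1-P_2|\le2\cdot12^{-q}+e^{-I/8}$ on $[0,1]$. By the extremal property of Chebyshev polynomials, this bound grows by a factor of at most $T_q(3)\le6^q$ on $[-1,0]$. Hence $P_2$ has the stated accuracy. □

**Lemma 5.** *Let $h>0$ and $0<e_0<e_1\le h/4$. There are probability measures $\nu_0,\nu_1$ with equal moments up to order $q$ such that, for $r\in\{0,1\}$, $\nu_r$ is supported on $\{e_r\}\cup[h/2,q^2h]$ and*
$$\int_{x\ge h/2}x\,d\nu_r(x)\le14(e_1-e_0),$$
*provided that $28(e_1-e_0)\le h$.*

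**Proof.** Take the nodes $x_0=h/2$ and $x_j=j^2h$ for $1\le j\le q-1$, with Lagrange polynomials $\mathcal L_j$. The product formula for the sine gives $|\mathcal L_0(0)|\le\prod_{l\ge1}\{1-1/(2l^2)\}^{-1}<3$. For $j\ge1$,
$$|\mathcal L_j(0)|=\frac{1/2}{j^2-1/2}\cdot\frac{2\{(q-1)!\}^2}{(q-1-j)!\,(q-1+j)!}\le\frac2{j^2}.$$
As $0<e_1<x_0$, it follows that $\sum_j|\mathcal L_j(e_1)|\le7$. Put $w_j=(e_1-e_0)\mathcal L_j(e_1)/(x_j-e_0)$. Then $\sum_j|w_j|x_j\le14(e_1-e_0)$ and $\sum_j|w_j|\le1$.

For a polynomial $f$ of degree at most $q$, interpolate $\{f(x)-f(e_0)\}/(x-e_0)$ at the nodes and evaluate at $e_1$. With $w_j^\pm$ denoting positive and negative parts, this gives
$$f(e_1)+\sum_jw_j^-f(x_j)=\Big(1-\sum_jw_j\Big)f(e_0)+\sum_jw_j^+f(x_j).$$
Both sides define nonnegative measures of mass $1+\sum_jw_j^-\ge1$. Normalizing the left and right sides gives $\nu_1$ and $\nu_0$, respectively. □

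### A.4. Proofs of the theorems

**Proof of Theorem 1.** *Upper bounds.* The estimator $\|y_i\|^2$ has bias at most $\tau$ and standard deviation $\sqrt2\|\Omega_i\|_F\le C(\tau+n^{-1/2})$. Together with independence, this settles the case $\rho=\tau$.

Suppose that $\rho<\tau$. Then $a>1$, $\rho\asymp\eta^{1-1/a}$, and
$$\rho\ge\kappa^{1-1/a}/\log^2I.\tag{A.4}$$
Condition on groups 1–3, on the event of Lemma 1. Lemma 3, Proposition 1 and $\kappa^{-1/a}\ge I^{1/a}$ give
$$\mathrm E\Big|\sum_m\pi_mU_m-\operatorname{tr}P(B)\Big|\le C\kappa I^{1/(2a)}\le C\rho .$$

It remains to compare $\operatorname{tr}P(B)$ with $\operatorname{tr}\bar D$. Put $f(x)=\min(x_+,\eta)$ and $g(x)=\eta\min(1,x_+/\eta)^\ell$. As $B$ has at most $2k$ negative eigenvalues, Proposition 1 yields
$$|\operatorname{tr}P(B)-\operatorname{tr}f(B)|\le Ck\eta+C\operatorname{tr}g(B).$$
Split $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ contains the eigenvalues exceeding $\eta$. Then $k\le\operatorname{rank}\Gamma'$, and
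$$\eta\operatorname{rank}\Gamma'+\operatorname{tr}\Gamma''=\sum_j\min(\lambda_j,\eta)\le C\eta^{1-1/a}\le C\rho .$$
The matrices $B$ and $\bar D+\Gamma''$ differ by a matrix of rank at most $3\operatorname{rank}\Gamma'$. Both $f$ and $g$ are nondecreasing with values in $[0,\eta]$. By interlacing, this perturbation changes their traces by at most $3\eta\operatorname{rank}\Gamma'$. Both functions are also $\ell$-Lipschitz, so removing $\Gamma''\succeq0$ changes their traces by at most $\ell\operatorname{tr}\Gamma''$.

Finally, $p\eta\ge n^{\theta_0/3}$ by (A.1). Hence $\operatorname{tr}f(\bar D)=\operatorname{tr}\bar D$ and $\operatorname{tr}g(\bar D)\le2^\ell(p\eta)^{1-\ell}\le C/n$. We conclude that
$$|\operatorname{tr}P(B)-\operatorname{tr}\bar D|\le C(\rho+1/n),$$
which proves the bound for $\bar v$.

Since $v_1=\bar v+I^{-1}\sum_i(v_1-v_i)$, Lemma 2 shows that $\widehat v_1$ has an additional error of order at most $n^{-1/2}+I^{1/2}\kappa_0+k_*/n$. Now $\kappa^{1-1/a}\ge\kappa_0^{1-1/a}\ge I\kappa_0$ and $k_*/n\le\kappa^{1-1/a}/(n\kappa)$. By (A.1) and (A.4), the last two error terms are $O(\rho)$.

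*Lower bounds.* Take $X_i=0$ and unit error variances. Raising all variances by $c(In)^{-1/2}$, or those of subject 1 by $cn^{-1/2}$, gives a Kullback–Leibler divergence $O(c^2)$. The two-point inequality yields the parametric terms.

For the term $\rho$, now put
$$q=\lceil2\log_2n\rceil,\quad c_1=(b\,1152^a)^{-1},\quad h=c_1\kappa/q^2,\quad \delta=\tfrac1{280}\min\{\tau/b,(h/4)^{1-1/a}\}.$$
Then $\delta\asymp\rho$ and $nh\to\infty$. Apply Lemma 5 with $e_0=1/n$ and $e_1=(1+\delta)/n$. Under prior $r\in\{0,1\}$, let
$$\sigma_i^2(s)\equiv ne_r,\qquad \Sigma=O\operatorname{diag}(\omega_1-e_r,\dots,\omega_n-e_r)O^\top ,$$
where $O$ is an independent Haar orthogonal matrix. If $\kappa=\kappa_0$, fix $576I-1$ of the $\omega_j$ at $c_1\kappa$; otherwise fix none. Draw the remaining $\omega_j$ independently from $\nu_r$.

We first check (C2)–(C3). By Markov's inequality, the random eigenvalues of $\Sigma$ sum to at most $140\delta$ with probability at least $0.9$. Each nonzero one is at least $h/4$. On this event, for every $x>0$, the number of them that are at least $x$ is at most
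$$140\delta/\max(x,h/4)\le x^{-1/a}/2 .$$
The fixed eigenvalues satisfy the same counting bound, because $576I\le(c_1\kappa_0)^{-1/a}/2$. Taking $x=\gamma_j$ gives (C2). The random and the fixed eigenvalues each sum to at most $\tau/(2b)$, and $\mathrm E\|\Delta X_i\|^2\le b\operatorname{tr}\Sigma$. This gives (C3).

Next we compare the two mixtures. Both laws of the data are invariant under rotations of $\mathbb R^n$, so their conditional laws given $V_y$ coincide. Moreover, $V_y$ is distributed as $\sum_j\omega_jz_jz_j^\top$. Change the laws of the random $\omega_j$ from $\nu_0$ to $\nu_1$ one at a time. At each change, condition on the other $\omega_j$. We claim that $N-1$ of these share a value $\lambda$, where $N\ge576I$ and $\Theta\lambda\ge c_1\kappa$.

* If $\kappa=\kappa_0$, use the fixed values, with $N=576I$ and $\lambda=c_1\kappa$.
* Otherwise $\kappa=(In)^{-1/2}$. Each $\omega_j$ lies outside $\{e_0,e_1\}$ with probability at most $28\delta/(nh)\to0$. Except with probability $e^{-cn}$, at least $n/4$ of the others share a value $\lambda\in\{e_0,e_1\}$. With $N=\lfloor n/4\rfloor$, we get $\Theta\lambda\ge\kappa/50\ge c_1\kappa$.

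If $\omega$ is the value being changed, then $V_y$ is the sum of $\lambda W_{\omega/\lambda-1}$ and an independent matrix, and $\omega/\lambda-1\in(-1,\Theta]$. By Lemma 4, the conditional probability of any event is uniformly close to a polynomial in $\omega$ of degree at most $q$. Such a polynomial has the same mean under $\nu_0$ and $\nu_1$. Summing over the changes bounds the total variation distance between the mixtures by
$$2n(3\cdot2^{-q}+6^qe^{-I/8})+ne^{-cn}\to0 .$$

The noise levels under the two priors differ by $\delta$. For any estimator, the two probabilities of an error of at least $\delta/2$ therefore sum to at least $1-o(1)$. Discarding the models that violate (C2)–(C3) removes at most $0.2$ from this sum. Hence some model in the class gives expected error at least $\delta/6$. This holds for both $\bar v$ and $v_1$. □

**Proof of Theorem 2.** The upper bounds follow from Lemma 2. Indeed,
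$$k_*\le\min\{I,(In)^{1/(2a)},\tau(In)^{1/2}\},$$
so the condition on $I$ gives $k_*/n\le n^{-1/2}\le I^{1/2}\kappa$.

For the lower bounds it suffices to treat $\mathcal R_0$. The term $n^{-1/2}$ follows from the two-point argument above, so assume that $\kappa=\kappa_0$. Put $\lambda=\kappa_0/(b2^a)$ and $\Sigma=\lambda\Pi$, where $\Pi$ is a uniformly distributed orthogonal projection of rank $2I$. Conditions (C2)–(C3) hold. Give all subjects $i\ge2$ unit error variance. Give subject 1 the variance $v\in\{1,1+\delta\}$, where $\delta=c_2I^{1/2}\lambda\le c_2I^{-1/2}$.

Reveal the vectors $\Pi\mathbf Y_i$ and $(\mathrm{Id}-\Pi)\mathbf Y_i$ for $i\ge2$. Their law does not depend on $v$, and they span a space $\mathcal S$ of dimension $2I-2$. Conditionally on them, $\Pi$ is known on $\mathcal S$. By rotation invariance, it is a uniform projection of rank $I+1$ on $\mathcal S^\perp$.

In a suitable basis, the component of $n^{-1/2}\mathbf Y_1$ in $\mathcal S$ has independent Gaussian coordinates, with variances $\lambda+v/n$ or $v/n$. The component in $\mathcal S^\perp$ is independent of it and spherically symmetric. Its squared norm is distributed as the independent sum
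$$(\lambda+v/n)\chi^2_{I+1}+(v/n)\chi^2_{n-3I+1}.\tag{A.5}$$

Change $v$ first in the coordinates on $\mathcal S$ and in the first term of (A.5). This multiplies $3I-1$ Gaussian variances by factors in $[1,1+\delta]$. By Pinsker's inequality, it costs at most $CI^{1/2}\delta\le Cc_2$ in total variation.

Then change $v$ in the second term. Conditionally on that chi-squared variable, this shifts (A.5), and the mean size of the shift is at most $\delta$. The first term has a unimodal density bounded by $C/(\lambda I^{1/2})$. The shift therefore costs at most $C\delta/(\lambda I^{1/2})=Cc_2$.

For small $c_2$, the total variation distance is at most $1/2$. The two-point inequality gives $\mathcal R_0(v_1-v_2)\ge c\delta\asymp I^{1/2}\kappa$. □

## References

[1] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643–1697.

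[2] A. Bakshi, A.V. Singh, X. Tan, Optimal spectrum estimation, 2026, arXiv:2609.30171.

[3] R. Belhakem, F. Picard, V. Rivoirard, A. Roche, Minimax estimation of functional principal components from noisy discretized functional data, 2021, arXiv:2110.12739.

[4] N. Bourarach, F. Picard, V. Rivoirard, A. Roche, Minimax estimation of functional principal components from noisy discretized functional data: The case of smooth processes, 2026, arXiv:2605.06417.

[5] T.T. Cai, M. Levine, L. Wang, Variance function estimation in multivariate nonparametric regression with fixed design, J. Multivariate Anal. 100 (2009) 126–136.

[6] N. Halko, P.G. Martinsson, J.A. Tropp, Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.

[7] M. Ihara, Y. Kano, A new estimator of the uniqueness in factor analysis, Psychometrika 51 (1986) 563–566.

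[8] W. Kong, G. Valiant, Spectrum estimation from samples, Ann. Statist. 45 (2017) 2218–2247.

[9] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[10] Y. Li, C. Huang, W.K. Härdle, Spatial functional principal component analysis with applications to brain image data, J. Multivariate Anal. 170 (2019) 263–274.

[11] Y. Li, H.L. Nguyen, D.P. Woodruff, On sketching matrix norms and the top singular vector, in: Proceedings of the 25th ACM–SIAM Symposium on Discrete Algorithms, 2014, pp. 1562–1581.

[12] D. Passemier, Z. Li, J. Yao, On estimation of the noise variance in high dimensional probabilistic principal component analysis, J. R. Stat. Soc. Ser. B Stat. Methodol. 79 (2017) 51–67.

[13] A. Perry, A.S. Wein, A.S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: Spiked random matrix models, Ann. Statist. 46 (2018) 2416–2451.

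[14] L. Wang, L.D. Brown, T.T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, Ann. Statist. 36 (2008) 646–664.

[15] Y. Wu, P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, Ann. Statist. 47 (2019) 857–883.

[16] S. Yan, F. Yao, Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond, 2026, arXiv:2611.24228.

[17] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix, J. Multivariate Anal. 101 (2010) 2060–2077.

[18] A.R. Zhang, T.T. Cai, Y. Wu, Heteroskedastic PCA: Algorithm, optimality, and applications, Ann. Statist. 50 (2022) 53–80.
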